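# Individual Data Reconstructed from the Summary Statistics of High-dimensional Integrative Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative analysis under the DataSHIELD constraint replaces patient records by summary statistics. In the SHIR method of Cai, Liu and Xia, each site releases one Hessian matrix and one vector, computed at its local LASSO fit. We show that in high dimensions this message can be inverted in polynomial time by a recipient who knows no patient's data.

Suppose that a site has $n$ patients, and that its covariates include $q$ independent, bounded, skewed integer variables that have known marginal moments and do not influence the fit. For logistic regression with a sparse, continuously distributed risk score, $q\ge n^{6/5+\epsilon}$ suffices to recover all covariates and the outcome of all but a vanishing fraction of the patients. With $q\ge n^{4/3+\epsilon}$, every patient is recovered. For linear regression, $q\ge n^{3/2+\epsilon}$ suffices. The attack needs only $O(\log n)$ bits of each released number.

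Given polynomially many bits, a second attack needs neither independent covariates nor known moments. Under the same condition on the logistic risk score, it recovers all but $O(s)$ patients whenever the integer covariates have rank $n$, where $s$ is the sparsity of the fit. This rank requirement is essentially necessary for identifiability.

## 1 Introduction

### 1.1 Background

Hospitals often cannot pool their records. The DataSHIELD framework (Wolfson et al., 2010) lets them share summary statistics instead. For regression, the usual summaries are gradients and Hessians (e.g., Wu et al., 2012).

Cai, Liu and Xia (2019) brought this approach to ultra-high-dimensional, heterogeneous studies. Their estimator, SHIR, uses one message from each site. Under sparsity conditions it is as accurate as the estimator based on the pooled individual data. They contrast this with differential privacy, whose cost in high dimensions is severe.

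Their theory concerns accuracy. The protection of individuals rests on the fact that only sums over patients leave a site. However, a $p\times p$ Hessian formed from $n<p$ patients has more entries than the data matrix. We ask whether its recipient can compute the records from it.

### 1.2 Related Work

Many provable reconstruction attacks assume that most of the data are already known. The linear attacks of Dinur and Nissim (2003) and Kasiviswanathan, Rudelson and Smith (2013) recover one secret attribute. Balle, Cherubin and Hayes (2022) and Cairney-Leeming, Bombari and Mondelli (2026) recover one record given all the others. Huth et al. (2023) attack federated platforms by placing known vectors at a site and requesting covariances. Our recipient is passive and knows no record.

For unweighted Gram matrices, Hanada, Shimokawa and Maruo (2026) use integer programming to reconstruct binary data at very small sites. Chen et al. (2022) give a polynomial-time algorithm for random sparse Boolean matrices.

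The closest line of work is independent component analysis (ICA), with patients as sources and covariates as samples. Kariyappa et al. (2023) use ICA empirically to invert neural network gradients. For $n$ sources with nonzero excess kurtosis, Auddy and Yuan (2023) show that about $n^2$ samples are sufficient, and are necessary for low-degree algorithms. For skewed sources, the computational threshold of tensor principal component analysis (Hopkins, Shi and Steurer, 2015) corresponds to $n^{3/2}$ samples.

### 1.3 Our Contribution

The main result, Theorem 1, gives exact reconstruction below both of these scales. It exploits the unequal weights that a logistic Hessian assigns to patients. A spectral filter reduces the problem to about $n^2/q$ patients of similar weight. Third moments separate $k$ patients when $q\gg k^{3/2}$. Together these steps give the exponent $6/5$. The $q$ covariates used in the attack carry no information about the outcome, yet they disclose the outcome and every other covariate.

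Theorem 2 treats arbitrary integer covariates of rank $n$ when the message is known to high precision. Proposition 2 shows that a substantially smaller rank does not determine the data.

We borrow several ideas. The filter is suggested by the eigenvectors of the Rosenzweig–Porter model (von Soosten and Warzel, 2019). Contracting two copies of a third-order tensor, and rounding by a Gaussian contraction, come from Hopkins et al. (2016) and Ma, Shi and Steurer (2016). Theorem 2 combines the Diophantine rounding of Frank and Tardos (1987) with Jennrich's simultaneous diagonalization (see Leurgans, Ross and Abel, 1993). It is related to the hidden subset sum attack of Nguyen and Stern (1999).

### 1.4 Outline of the Paper

Section 2 describes the message and Section 3 the attacks. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Supplementary Material.

## 2 The Summary Statistics of One Site

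A site holds outcomes $Y_1,\dots,Y_n$ and an $n\times p$ covariate matrix $X$ whose first column is $\mathbf 1$. We write $X_{i\bullet}$ for its rows and $X_{\bullet l}$ for its columns. For the squared or logistic loss $f$, the site computes

$$\hat\beta\in\arg\min_\beta\ \hat{\mathcal L}(\beta)+\lambda\|\beta_{-1}\|_1,\qquad \hat{\mathcal L}(\beta)=n^{-1}\sum_i f(X_{i\bullet}\beta,Y_i).$$

Under SHIR it releases $n$, $\hat H=\nabla^2\hat{\mathcal L}(\hat\beta)$ and $\hat g=\hat H\hat\beta-\nabla\hat{\mathcal L}(\hat\beta)$.

Put $\eta_i=X_{i\bullet}\hat\beta$, $w_i=f''(\eta_i,Y_i)$, $t_i=\eta_i-f'(\eta_i,Y_i)/w_i$ and $W=\operatorname{diag}(w_i)$, with derivatives in the first argument. Then

$$\hat H=n^{-1}X^\top WX,\qquad \hat g=n^{-1}X^\top Wt. \tag{1}$$

For the squared loss, the weights are equal and $t_i=Y_i$. For the logistic loss, $w_i=(2+2\cosh\eta_i)^{-1}$ and

$$t_i=\eta_i+1+e^{-\eta_i}\ge2\ \text{ if }Y_i=1,\qquad t_i=\eta_i-1-e^{\eta_i}\le-2\ \text{ if }Y_i=0 .$$

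We call $(X_{i\bullet},t_i)$ the *record* of patient $i$. A patient is *reconstructed* if an attack outputs this record with error at most $1/n$ in each entry. Integer covariates and binary outcomes are then known exactly.

It suffices to recover a block of covariates of full row rank. Below, $+$ denotes the pseudo-inverse.

**Lemma 1.** *Let $Z=XL$ have rank $n$, where $L$ is known. Then*

$$(X_{i\bullet},t_i)=Z_{i\bullet}\,(L^\top\hat HL)^+L^\top(\hat H,\hat g). \tag{2}$$

Indeed, the right side is row $i$ of $Z(Z^\top WZ)^+Z^\top W(X,t)$, and full row rank gives $Z(Z^\top WZ)^+Z^\top W=I_n$.

## 3 Reconstruction Methods

### 3.1 The Spectral Attack

Choose a set $\mathcal K$ of $q$ covariates with values in $\{0,\dots,K\}$, called the *key*. Let $Z$ be the $n\times q$ matrix of these covariates, standardized by their population means and variances. Because $X$ contains the intercept, $Z=XL$ for a known $L$. Let $\kappa_l=\mathsf EZ_{1l}^3$, and let $\mathcal Z\subset\mathbb R^q$ be the standardized image of $\{0,\dots,K\}^q$.

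The attack has a parameter $\alpha\in(0,1/2)$. Set

$$\delta=q^{-1/6},\qquad R=\lceil1/\alpha\rceil+1,\qquad m=\lfloor q/(2R+1)\rfloor .$$

Fix disjoint batches $J_0,\dots,J_{2R}$ of $m$ key columns each.

**Step 1 (factor).** From the top $n$ eigenpairs of $nL^\top\hat HL$, form an $n\times q$ matrix $A$ with $A^\top A=Z^\top WZ$. Thus $A=QW^{1/2}Z$ for an unknown orthogonal $Q$. Let $P$ be the orthogonal projection onto the row space of $A$, and put $\hat\Sigma=m^{-1}\sum_{l\in J_0}A_{\bullet l}A_{\bullet l}^\top$.

**Step 2 (filter).** Let $\omega$ range over the points $e^{j/q}$, $j\in\mathbb Z$, in $[n^{-C-1},n^{C+1}]$, with $C$ from Condition 2 below. For each $\omega$, compute

$$v_l=\delta\sqrt\omega\ \operatorname{Im}\{\hat\Sigma-\omega(1+\mathrm i\delta)I\}^{-1}A_{\bullet l},\qquad l=1,\dots,q,$$

and carry out Steps 3–5.

**Step 3 (separate).** For $r=1,\dots,R$, put $J=J_{2r-1}$ and $J'=J_{2r}$. Define a linear map on $n\times n$ matrices by

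$$\mathcal M_r(B)=\frac1{\kappa\kappa'm^2}\sum_{l\in J}\sum_{l'\in J'}(v_l^\top v_{l'})(v_l^\top Bv_{l'})\,(v_l-\bar v)(v_{l'}-\bar v')^\top . \tag{3}$$

Here $\kappa,\bar v$ are the averages of $\kappa_l,v_l$ over $J$, and $\kappa',\bar v'$ are the averages over $J'$.

Draw $n^3$ independent matrices $\Gamma$ with i.i.d. standard normal entries. For each, let $\hat e$ be a unit eigenvector for the largest eigenvalue of the symmetric part of $\mathcal M_R\cdots\mathcal M_1(\Gamma)$.

**Step 4 (round).** Let $\Pi$ map a vector to a nearest point of $\mathcal Z$. Start from each of $u=\pm(\hat e^\top v_l)_{l\le q}$. Apply $P\Pi$ a total of $\lceil\log_2q\rceil$ times, and then apply $\Pi$.

**Step 5 (check).** Accept the resulting $u$ if

$$\|u-Pu\|+\Big|q^{-1}\sum_lu_l^2-1\Big|+\Big|q^{-1}\sum_l(u_l^3-\kappa_l)\Big|\le\frac1{\log n}. \tag{4}$$

For each accepted $u$, output the right side of (2) with $u^\top$ in place of $Z_{i\bullet}$.

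The columns of $Q$ form a basis indexed by patients. In that basis, $\mathcal M_r$ approximately erases off-diagonal entries and keeps the diagonal entries of patients with $w_j\approx\omega$. Step 3 therefore produces a nearly diagonal matrix, whose top eigenvector can single out one patient.

### 3.2 The Lattice Attack

Now let $\mathcal K$ be any set of integer-valued covariates that includes the intercept. Put $G=n\hat H_{\mathcal K\mathcal K}$.

1. By lattice reduction, find an integer $N\ge1$ for which $NG$ is very close to an integer matrix $G'$.
2. Compute the eigenvectors $\phi$ of $(G^+)^{1/2}G'(G^+)^{1/2}$ that belong to isolated nonzero eigenvalues.
3. Scale each $G^{1/2}\phi$ so that its intercept entry is one, round to integers, and apply (2).

The tolerances are given in Section A.7. The point is that $G'$ is a second Hessian of the same patients, with different weights.

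## 4 Theoretical Results

### 4.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The coordinate vectors are $e_i$. Positive constants $c,C$ do not depend on $n$ and may change from line to line in proofs. "With high probability" means with probability tending to one. Running times count arithmetic operations.

**Definition 1 (Crowding).** The *crowding number* of patient $i$ is

$$k_i=\sum_{j=1}^n\frac1{1+q^{1/6}\min\{1,|\log(w_j/w_i)|\}} .$$

It is a smoothed count of the patients whose weight is close to $w_i$. Always $1\le k_i\le n$.

**Definition 2 (Genericity).** Patient $i$ is *$(h,b)$-generic* if $|aw_i-a'w_j|\ge2^{-b}$ for all $j\ne i$ and all integers $1\le a,a'\le2^h$.

### 4.2 Reconstruction from a Rounded Message

**Condition 1.** The $nq$ key entries are independent, and are identically distributed within each column. They lie in $\{0,\dots,K\}$ for a constant $K$. Their variances and the $\kappa_l$ are at least $c$, and their first three moments are known. Moreover $n^{6/5}\le q\le n^2$.

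**Condition 2.** There is a random list of at most $n^C$ vectors in $[n^{-C},n^C]^n$, independent of $Z$, that contains $(w_1,\dots,w_n)$ with high probability. With high probability, all entries of $X$ and $t$ are at most $n^C$ in absolute value.

**Remark 1.** Condition 1 covers independent binary codes, and independent Hardy–Weinberg genotypes, with frequencies in $[c,1/2-c]$. A key larger than $n^2$ can be truncated. Condition 2 says that the key does not influence the weights. The attack does not know the list. For linear regression the list is a single constant vector. The logistic case is covered next.

**Proposition 1.** *For the logistic loss, suppose that Condition 1 holds and that, with high probability, $\max_i|\eta_i|\le C\log n$ and $\max_{i,l}|X_{il}|\le n^C$. Then Condition 2 holds in either of the following cases.*

*(i) The key is independent of the outcomes and the other covariates, and $\lambda\ge K(\log q/n)^{1/2}$ is deterministic.*

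*(ii) The value $\lambda$ is selected by any rule from a fixed grid of at most $n^C$ points. With high probability, $\hat\beta$ is supported on a fixed set $\mathcal A$ such that the key is independent of $(X_{\bullet\mathcal A},Y)$.*

**Remark 2.** Case (ii) permits cross-validation. Suppose the LASSO retains at most $s$ variables, and there is a pool of $qs\log n$ independent null covariates of the kind in (i). A random $q$-subset of the pool avoids the fitted support with probability at least $1-1/\log n$, so it can serve as the key.

**Theorem 1 (Reconstruction of uncrowded patients).** *Fix $\alpha\in(0,1/2)$ and assume Conditions 1 and 2. There is a constant $C_0$ with the following property. Let the message (1) be given with arbitrary entrywise errors of at most $n^{-C_0}$. The spectral attack runs in time polynomial in $n$ and linear in $p$. With high probability, it reconstructs every patient with*

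$$k_i\le q^{2/3-\alpha},$$

*and each of its outputs reconstructs some patient.*

To bound the crowding numbers, we need the fitted risks to be spread out.

**Condition 3.** The loss is logistic and the patients are i.i.d. There is a fixed set $\mathcal B$ of $s$-sparse vectors of $\ell_1$ norm at most $n^C$, with $s\log p\le n^{3/4}$, such that $X_{1\bullet}\beta$ has a density bounded by $C$ for every $\beta\in\mathcal B$. With high probability, $\hat\beta\in\mathcal B$, $\max_i|\eta_i|\le C\log n$ and $\max_{i,l}|X_{il}|\le n^C$.

**Remark 3.** The density bound holds if one covariate, such as age, has a bounded conditional density given the others and a fitted coefficient bounded away from zero. The logistic model need not be correctly specified.

**Corollary 1 (Dimension thresholds).** *Fix $\epsilon\in(0,1/2]$ and take $\alpha=\epsilon/20$ in Theorem 1. The following statements hold with high probability.*

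*(a) If $q\ge n^{3/2+\epsilon}$, all patients are reconstructed. This includes linear regression.*

*(b) Under Condition 3, if $q\ge n^{4/3+\epsilon}$, all patients are reconstructed.*

*(c) Under Condition 3, if $q\ge n^{6/5+\epsilon}$, every patient with $|\eta_i|\ge n^{-\epsilon/2}$ is reconstructed. Only $O(n^{1-\epsilon/2})$ patients fail this inequality.*

The exceptions in (c) have fitted probability near $1/2$. The weight function is flat there, so their weights are crowded together.

### 4.3 Reconstruction from an Accurate Message

The next theorem is deterministic. The covariates in $\mathcal K$ may be related to each other and to the outcome in any way.

**Theorem 2 (Arbitrary integer covariates).** *Let $X_{\bullet\mathcal K}$ be an integer matrix of rank $n$ that includes the intercept and has $q\le n^C$ columns. Suppose that $n^{-C}\le w_i\le n^C$ for all $i$, and that the entries of $X$ and $t$ are at most $n^C$ in absolute value.*

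*There is $h=\operatorname{poly}(n)$ such that the following holds for every $b\ge1$. Given (1) to $\operatorname{poly}(n,b)$ bits, the lattice attack runs in time $p\cdot\operatorname{poly}(n,b)$ and reconstructs every $(h,b)$-generic patient. Each of its outputs reconstructs some patient.*

**Corollary 2.** *Assume Condition 3. Suppose that a set of at most $n^C$ integer covariates, including the intercept, has rank $n$ with high probability. Given the message to $\operatorname{poly}(n,\log p)$ bits, the lattice attack runs in polynomial time and, with high probability, reconstructs all but at most $14s$ patients.*

If the remaining covariates are unrestricted real numbers, the rank condition cannot be weakened much.

**Proposition 2 (Non-identifiability).** *Suppose that $X$ has rank $n$, the $\eta_i$ are distinct, and $X_{\bullet\mathcal K}$ includes the intercept and has rank $r$. For all but at most $r+2$ patients $i$, there is another data set with the same outcomes, the same $X_{\bullet\mathcal K}$ and the same SHIR message, in which the record of patient $i$ does not occur.*

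## 5 Discussion

The accuracy theorems of Cai, Liu and Xia are unaffected by our results. What fails is the inference from "only summaries are shared" to "individual data are protected". Under the conditions of Corollary 1(b), the recipient of a SHIR message can compute the site's entire data set.

Theorems 1 and 2 use only the form (1). They therefore also apply to a securely aggregated sum over sites, provided that their conditions hold with $n$ equal to the total sample size.

The results have limits. We do not prove that $6/5$ is the best exponent for polynomial-time attacks on rounded messages. Theorem 1 needs an independent key with known moments, and it does not cover substantial added noise. Theorem 2 needs far more precision than ordinary floating-point arithmetic provides. The analysis is asymptotic, and we make no claim about the particular health records analyzed by Cai, Liu and Xia.

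## Supplementary Material

### A.1 Conventions

Write $U\prec V$ if, for all $a,D>0$, we have $\mathsf P(U>n^aV)\le n^{-D}$ for large $n$, uniformly in any parameters. An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. Both notions survive polynomially many union bounds. By Markov's inequality, the corresponding conditional bounds hold outside a negligible event.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $M_l$ be independent centered $d_1\times d_2$ matrices with $\|M_l\|\le\varrho$, and let $\sigma_*^2$ bound the norms of $\sum\mathsf EM_lM_l^\top$ and $\sum\mathsf EM_l^\top M_l$. Then

$$\mathsf P\Big(\Big\|\sum_l M_l\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2\sigma_*^2+2\varrho x/3)\}.$$

Our summands have polynomially bounded dimensions and norms, so truncation gives the following form. If $M_1,\dots,M_m$ are independent, $\|M_l\|\prec\varrho$, and $\|\mathsf EM_lM_l^\top\|+\|\mathsf EM_l^\top M_l\|\prec\sigma^2$, then

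$$\Big\|m^{-1}\sum_l(M_l-\mathsf EM_l)\Big\|\prec\sigma m^{-1/2}+\varrho/m. \tag{5}$$

In Sections A.2 and A.3 the weights are deterministic, the message is exact, and $Q=I$. Section A.5 removes these restrictions. Put

$$k=q^{2/3-\alpha},\qquad\nu=q^{-\alpha/2}.$$

Fix a patient $i$ with $k_i\le k$, and a grid point $\omega$ with $|\log(\omega/w_i)|\le1/q$. For large $n$ we have $1\le k\le m$.

### A.2 The Filter

**Lemma A.1.** *We have $v_l=FZ_{\bullet l}$ for a matrix $F$ that depends only on the batch $J_0$. There is a deterministic $F_0=\operatorname{diag}(f_j)$ such that*

$$0<f_j\le1+o(1),\qquad f_i=1+o(1),\qquad\|F-F_0\|\prec\nu .$$

*Outside a negligible event, $\|F\|\le2$ and $\|Fz\|^2\le Ck\|z\|_\infty^2$ for all $z$.*

*Proof.* Let $E=m^{-1}\sum_{l\in J_0}Z_{\bullet l}Z_{\bullet l}^\top-I$, $\rho_j=\omega/w_j$ and $\gamma_j=1-\rho_j-\mathrm i\delta\rho_j$. Define

$$D=\operatorname{diag}\{(\delta/|\gamma_j|)^{1/2}\},\qquad U=\operatorname{diag}(\gamma_j/|\gamma_j|).$$

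Then

$$\hat\Sigma-\omega(1+\mathrm i\delta)I=W^{1/2}\{\operatorname{diag}(\gamma_j)+E\}W^{1/2}=\delta\,W^{1/2}D^{-1}(U+\delta^{-1}DED)D^{-1}W^{1/2}.$$

Hence $v_l=FZ_{\bullet l}$ with

$$F=\operatorname{diag}(\rho_j^{1/2})\,D\ \operatorname{Im}(U+\delta^{-1}DED)^{-1}\,D. \tag{6}$$

Since $|\gamma_j|\ge\delta\rho_j$, the factor $\operatorname{diag}(\rho_j^{1/2})D$ has norm at most one. Treating $\rho_j\ge1/2$ and $\rho_j<1/2$ separately shows that $|\gamma_j|\ge c(\delta+\min\{1,|\log\rho_j|\})$. Therefore $\|D\|\le C$ and $\operatorname{tr}D^2\le Ck_i\le Ck$.

The vectors $DZ_{\bullet l}$ have squared norm at most $Ck$ and bounded covariance. By (5),

$$\delta^{-1}\|DED\|\prec\delta^{-1}(k/m)^{1/2}\le C\nu .$$

Let $F_0$ be (6) with $E=0$. As $U$ is unitary, a Neumann series gives $\|F-F_0\|\prec\nu$. It also gives $\|Fz\|\le2\|Dz\|$ for all $z$, outside a negligible event.

Finally,

$$f_j=\frac{\delta^2\rho_j^{3/2}}{(1-\rho_j)^2+\delta^2\rho_j^2}.$$

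This is always at most $\rho_j^{-1/2}$, and it is at most $\delta$ when $\rho_j\le1-\sqrt\delta$. Thus $\max_jf_j\le1+o(1)$. Since $|\rho_i-1|\le2/q=o(\delta)$, we have $f_i\to1$. ∎

### A.3 The Separation Step

Let $\Delta(B)=\operatorname{diag}(f_j^6B_{jj})$. For a linear map on matrices, $\|\cdot\|_{F\to F}$ denotes its operator norm with respect to the Frobenius norm.

**Lemma A.2.** *Each map $\mathcal M=\mathcal M_r$ satisfies*

*(a) $\|\mathcal M-\Delta\|_{F\to F}\prec\nu$;*

*(b) $\|\mathcal M(B)-\Delta(B)\|\prec\nu\|B\|$ for any $B$ independent of the batches $J$ and $J'$.*

*Here $B$ may depend on $J_0$, and we require $(B,F)$ to be jointly independent of the two batches.*

*Proof.* Define

$$\Delta_F(B)=F\{(F^\top F)\circ(F^\top BF)\}F^\top ,$$

so that $\Delta_{F_0}=\Delta$. Entrywise products satisfy $\|B_1\circ B_2\|\le\|B_1\|\|B_2\|$ and $\|B_1\circ B_2\|_F\le\|B_1\|\|B_2\|_F$. By Lemma A.1, $\Delta_F-\Delta$ therefore obeys both bounds. It remains to compare $\mathcal M$ with $\Delta_F$. We condition on a matrix $F$ with the last two properties in Lemma A.1.

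*Preliminary facts.* Put $S(u)=F\operatorname{diag}(F^\top u)F^\top$. For $l\in J\cup J'$, the entries of $Z_{\bullet l}$ are independent, bounded and standardized. Hence

$$\|v_l\|^2\le Ck,\qquad\mathsf Ev_lv_l^\top=FF^\top,\qquad\mathsf Ev_l^{\otimes3}=\kappa_l\sum_jF_{\bullet j}^{\otimes3},$$

and, for fixed $B$ and $u$,

$$\operatorname{Var}(v_l^\top Bv_l)\le C\|B\|_F^2,\qquad\|S(u)\|_F\le8\|u\|. \tag{7}$$

Hoeffding's inequality gives $|u^\top v_l|\prec\|u\|$, and so $\|S(v_l)\|\prec1$. By (5), in either batch, $\|\bar v\|\prec(k/m)^{1/2}$ and $\|m^{-1}\sum_lv_lv_l^\top\|\prec1$.

We need two estimates for sums over one batch.

*First estimate.* Let $\varphi$ be a homogeneous quadratic vector-valued map with $\|\varphi(v_l)\|\prec a\sqrt k$ and $\|\operatorname{Cov}\varphi(v_l)\|\prec a^2$. Then

$$\Big\|m^{-1}\sum_l\big\{\varphi(v_l)(v_l-\bar v)^\top-\mathsf E\varphi(v_l)v_l^\top\big\}\Big\|\prec a(k/m)^{1/2}. \tag{8}$$

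To see this, note that $\mathsf E\varphi(v_l)$ is the same for all $l$. We may subtract it from $\varphi$ without changing the left side. Then (5) applies to $\varphi(v_l)v_l^\top$ with $\sigma^2=a^2k$ and $\varrho=ak$. The remaining term is the product of the sample means of $\varphi(v_l)$ and $v_l^\top$. By (5), its norm is $\prec ak/m$.

*Second estimate.* Let $\Theta$ be a linear matrix-valued map with $\|\Theta(v_l)\|\prec a$. Then

$$\sup_{\|B\|_F\le1}\Big\|m^{-1}\sum_l\big\{(v_l-\bar v)v_l^\top B\Theta(v_l)-\mathsf Ev_lv_l^\top B\Theta(v_l)\big\}\Big\|_F\prec a(k/m)^{1/2}. \tag{9}$$

The map $B\mapsto v_lv_l^\top B\Theta(v_l)$ has matrix $M_l=\Theta(v_l)^\top\otimes v_lv_l^\top$. Both $M_lM_l^\top$ and $M_l^\top M_l$ are bounded by $Ck\|\Theta(v_l)\|^2\,I\otimes v_lv_l^\top$ in the semidefinite order. So (5) applies with $\sigma^2=a^2k$ and $\varrho=ak$. The term containing $\bar v$ is at most

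$$\|\bar v\|\max_l\|\Theta(v_l)\|\Big(m^{-1}\sum_l\|B^\top v_l\|^2\Big)^{1/2}\prec a(k/m)^{1/2},$$

uniformly in $\|B\|_F\le1$. This proves (9).

*Decomposition.* Let

$$T(u)=(\kappa'm)^{-1}\sum_{l'\in J'}(u^\top v_{l'})\,v_{l'}(v_{l'}-\bar v')^\top .$$

Then $\mathcal M(B)=(\kappa m)^{-1}\sum_{l\in J}(v_l-\bar v)v_l^\top BT(v_l)$. By the third-moment formula,

$$\mathcal M'(B):=(\kappa m)^{-1}\sum_{l\in J}\mathsf E\{v_lv_l^\top BT(v_l)\mid T\}=(\kappa'm)^{-1}\sum_{l'\in J'}S(v_{l'})Bv_{l'}(v_{l'}-\bar v')^\top,$$

and

$$(\kappa'm)^{-1}\sum_{l'\in J'}\mathsf E\,S(v_{l'})Bv_{l'}v_{l'}^\top=\Delta_F(B).$$

Apply (8) to $\varphi(v)=(u^\top v)v$ with $a=\|u\|$. This gives $\|T(u)-S(u)\|\prec\|u\|(k/m)^{1/2}$ for fixed $u$. The batches are independent, so

$$\|T(v_l)\|\prec\tau:=1+km^{-1/2}\qquad(l\in J).$$

Note that

$$\tau(k/m)^{1/2}=(k/m)^{1/2}+k^{3/2}/m\le C\nu .$$

*Proof of (a).* Conditionally on $J'$, estimate (9) with $\Theta=T$ gives $\|\mathcal M-\mathcal M'\|_{F\to F}\prec\nu$. After transposition, (9) with $\Theta=S$ gives $\|\mathcal M'-\Delta_F\|_{F\to F}\prec\nu$.

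*Proof of (b).* Condition on $B$ and scale it so that $\|B\|=1$. First take $\varphi(v)=S(v)Bv$. Then $\|\varphi(v_l)\|\prec\sqrt k$. For a unit vector $u$, the variable $u^\top\varphi(v_l)=v_l^\top S(u)Bv_l$ has bounded variance by (7). Thus (8), with $a=1$, gives $\|\mathcal M'(B)-\Delta_F(B)\|\prec\nu$.

Next condition on $J'$ and take $\varphi(v)=T(v)^\top B^\top v$. Then $\|\varphi(v_l)\|\prec\tau\sqrt k$ for $l\in J$. Also $u^\top\varphi(v)=v^\top BV(u)v$, where

$$V(u)=(\kappa'm)^{-1}\sum_{l'\in J'}\{(v_{l'}-\bar v')^\top u\}\,v_{l'}v_{l'}^\top .$$

Estimate (8), applied to the vectorized map $v\mapsto vv^\top$ with $a=\sqrt k$, gives

$$\sup_{\|u\|=1}\|V(u)-S(u)\|_F\prec km^{-1/2}.$$

By (7), the conditional covariance of $\varphi(v_l)$ therefore has norm $\prec\tau^2$. Now (8), with $a=\tau$, gives $\|\mathcal M(B)-\mathcal M'(B)\|\prec\nu$. ∎

**Lemma A.3.** *Outside a negligible event, some vector $\hat e$ computed in Step 3 satisfies $\|F^\top\hat e\mp e_i\|=o(1)$ for one choice of sign.*

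*Proof.* For one draw $\Gamma$, let $B_0=\Gamma$, $B_r=\mathcal M_r(B_{r-1})$ and $d_r=\|B_r-\Delta^r(\Gamma)\|$.

By Lemma A.2(a), $\|\mathcal M_r\cdots\mathcal M_1-\Delta^r\|_{F\to F}\prec\nu$ for $r\le R$. Given the data, each entry of $B_r-\Delta^r(\Gamma)$ is therefore centered normal with standard deviation $\prec\nu$. The map $\Delta$ reads only diagonal entries, so

$$\|\Delta(B_{r-1})-\Delta^r(\Gamma)\|\prec\nu .$$

The matrix $B_{r-1}$ is computed from $\Gamma$ and earlier batches. Lemma A.2(b) thus gives $\|B_r-\Delta(B_{r-1})\|\prec\nu\|B_{r-1}\|$.

We have $\|\Gamma\|\prec\sqrt q$, and $\|\Delta^r(\Gamma)\|\prec1$ for $r\ge1$. Hence $d_1\prec\nu\sqrt q$, and $d_r\prec\nu(1+d_{r-1})$ for $r\ge2$. Since $\nu^{R-1}\sqrt q\le1$, it follows that $d_R\prec\nu$. This holds simultaneously for all $n^3$ draws.

A draw satisfies both $\Gamma_{ii}\ge2\sqrt{\log n}$ and $\max_{j\ne i}\Gamma_{jj}\le1.5\sqrt{\log n}$ with probability at least $cn^{-2}(\log n)^{-1/2}$. Outside a negligible event, some draw does so. For that draw, $\Delta^R(\Gamma)=\operatorname{diag}(f_j^{6R}\Gamma_{jj})$ has top eigenvector $e_i$ and spectral gap at least one. As $d_R=o(1)$, we get $\hat e=\pm e_i+o(1)$. Lemma A.1 completes the proof. ∎

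### A.4 Rounding and Checking

Write $z_j=Z_{j\bullet}^\top$. The next lemma does not involve the weights.

**Lemma A.4.** *There is $c_1>0$ such that, with high probability, the singular values of $Z$ lie in $[\sqrt q/2,2\sqrt q]$ and the following hold.*

*(a) If $\|u-z_j\|\le c_1\sqrt q$, then $\|P\Pi u-z_j\|\le\frac12\|u-z_j\|$.*

*(b) For every $z_j$, the left side of (4) is at most $1/(2\log n)$.*

*(c) Every $u\in\mathcal Z$ for which the left side of (4) is at most $2/\log n$ equals some $z_j$.*

*Proof.* The singular value bounds follow from $n/q\to0$ (Vershynin, 2018, Theorem 4.6.1).

A fixed submatrix of $Z$ with $d$ columns has norm at most $C(\sqrt n+\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ (ibid., Theorem 4.4.5). Take a union bound over submatrices and use $\|Px\|\le2q^{-1/2}\|Zx\|$. For a small constant $c_2$, this gives

$$\|Px\|\le\tfrac14\|x\|\quad\text{whenever $x$ has at most $c_2q$ nonzero entries.} \tag{10}$$

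(a) In each coordinate, distinct values allowed by $\mathcal Z$ differ by at least $c$. Hence $\Pi u-z_j$ has at most $Cc_1^2q$ nonzero entries. Its norm is at most $2\|u-z_j\|$. Apply (10) and $Pz_j=z_j$.

(b) This follows from Hoeffding's inequality.

(c) For such a $u$, write $Pu=Z^\top\theta$. Then $\|\theta\|\le C$. For any fixed Lipschitz function $\psi$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathsf E\sup_{\|\theta\|\le C}\Big|q^{-1}\sum_l\{\psi(\theta^\top Z_{\bullet l})-\mathsf E\psi(\theta^\top Z_{\bullet l})\}\Big|\le C'(n/q)^{1/2}\to0. \tag{11}$$

Let $\chi$ clip its argument to a fixed symmetric interval containing all coordinates of points of $\mathcal Z$. Apply (11) to the three functions $|x-\chi(x)|$, $\chi(x)^2$ and $\chi(x)^3$.

Let $\xi_l=\theta^\top Z'_{\bullet l}$, where $Z'$ is an independent copy of $Z$, and take expectations over $Z'$. Put $\bar\kappa=q^{-1}\sum_l\kappa_l$. Since $\|u-Pu\|=o(1)$ and $\chi(u_l)=u_l$, we obtain

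$$q^{-1}\sum_l\mathsf E|\xi_l-\chi(\xi_l)|=o(1),\quad q^{-1}\sum_l\mathsf E\chi(\xi_l)^2=1+o(1),\quad q^{-1}\sum_l\mathsf E\chi(\xi_l)^3=\bar\kappa+o(1).$$

For $r=2,3$ we have $|x^r-\chi(x)^r|\le r|x|^{r-1/2}|x-\chi(x)|^{1/2}$. The $\xi_l$ have bounded fifth moments, so the Cauchy–Schwarz inequality lets us remove $\chi$ from the last two relations. This gives $\sum_j\theta_j^2=1+o(1)$ and $\sum_j\theta_j^3=1+o(1)$.

Consequently $\max_j\theta_j\ge1-o(1)$, and $\theta=e_j+o(1)$ for some $j$. Then $\|u-z_j\|=o(\sqrt q)$, so $u-z_j$ has $o(q)$ nonzero entries. By (10),

$$\tfrac34\|u-z_j\|\le\|u-Pu\|=o(1).$$

Both $u$ and $z_j$ lie in $\mathcal Z$, so they are equal. ∎

### A.5 Proof of Theorem 1

Suppose first that the message is exact. Replacing $(A,\Gamma)$ by $(Q^\top A,Q^\top\Gamma Q)$ leaves the starting vectors of Step 4 unchanged. The draws $\Gamma$ are independent of the data and their law is invariant under rotations. So the matrices $Q^\top\Gamma Q$ are again standard normal and independent of the data, and we may take $Q=I$.

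Condition on the list in Condition 2. Apply Lemma A.3 to every vector in the list, and to every patient with $k_i\le k$ for that vector. There are only polynomially many such pairs.

With high probability, the true weights are in the list. Each patient with $k_i\le k$ then has a starting vector

$$u=\pm Z^\top F^\top\hat e,\qquad\|u-z_i\|=o(\sqrt q).$$

By Lemma A.4, Step 4 returns $z_i$, Step 5 accepts it, and only rows of $Z$ are accepted. Lemma 1 yields the records.

Now allow entrywise errors of size $n^{-C_0}$, and let $\tilde A$ be the factor computed in Step 1. In this paragraph, exponents written $O(1)$ do not depend on $C_0$. The orthogonal Procrustes formula and the Powers–Størmer inequality give an orthogonal $Q$ with

$$\|\tilde A-QW^{1/2}Z\|_F^2\le\|\tilde A^\top\tilde A-Z^\top WZ\|_{\mathrm{tr}}\le n^{O(1)-C_0},$$

where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. This $Q$ is still independent of the draws $\Gamma$.

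The resolvent in Step 2 has norm at most $(\omega\delta)^{-1}=n^{O(1)}$. The matrix $B_R$ is a polynomial of bounded degree in the $v_l$ and $\Gamma$. The nonzero eigenvalues of $Z^\top WZ$ lie between $n^{-O(1)}$ and $n^{O(1)}$, and we compute $P$ and the pseudo-inverse in (2) from the top $n$ eigenpairs.

Hence $v_l$, $B_R$, $P$ and each entry of (2) change by at most $n^{O(1)-C_0/2}$. For large $C_0$ this is below $n^{-10}$. The spectral gap in Lemma A.3, the contraction in Lemma A.4(a), and the margins in Lemma A.4(b) and (c) all tolerate such errors.

Steps 1–4 take $\operatorname{poly}(n)$ operations. Formula (2) takes $p\cdot\operatorname{poly}(n)$ operations, because it involves only the key and intercept rows of the message. ∎

### A.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The logistic loss is strictly convex in the fitted values, so all minimizers of a LASSO problem give the same weights.

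In case (ii), list the weights of the fits restricted to $\mathcal A$, one for each grid value. The list is independent of $Z$. It contains the true weights whenever $\hat\beta$ is supported on $\mathcal A$.

In case (i), fit the LASSO without the key. Its residuals $r_i$ are independent of the key, satisfy $|r_i|\le1$, and sum to zero because the intercept is not penalized. For $l\in\mathcal K$, Hoeffding's inequality gives

$$\mathsf P\Big(\Big|\sum_ir_iX_{il}\Big|>n\lambda\Big)\le2e^{-2n\lambda^2/K^2}\le2q^{-2}.$$

So with high probability this fit, padded with zeros, satisfies the optimality conditions of the full problem. Its weights form a list of length one.

In both cases, the bound on the $\eta_i$ gives polynomial bounds on $w_i^{-1}$ and $|t_i|$. List entries outside the required range are discarded. ∎

*Proof of Corollary 1.* Part (a) follows from $k_i\le n$.

For (b) and (c), note that $p\ge n$. Take a net of $\mathcal B$ with $\ell_1$ mesh $n^{-C-1}$, where $n^C$ bounds the covariates. It has $p^{O(s)}$ points. Apply the Chernoff bound to each net point and each interval with endpoints in $n^{-1}\mathbb Z\cap[-n,n]$. With high probability, for all intervals $I$,

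$$\#\{j:\eta_j\in I\}\le C(n|I|+s\log p). \tag{12}$$

We have $-\log w_j=\ell(\eta_j)$, where $\ell(\eta)=\log(2+2\cosh\eta)$. This function is even and convex, and $\ell(\eta)-\ell(0)\ge c\min(\eta^2,|\eta|)$. For $x\le2$, the set $\{\eta:|\ell(\eta)-\ell(\eta_i)|\le x\}$ is therefore a union of two intervals, each of length at most

$$C\min\big\{\sqrt x,\ x/\min(1,|\eta_i|)\big\}. \tag{13}$$

The first bound uses $\ell(b)-\ell(a)\ge\ell(b-a)-\ell(0)$ for $0\le a\le b$. The second uses that every chord of $\ell$ on $[0,\infty)$ with an endpoint at $|\eta_i|$ is at least as steep as the chord from $0$ to $|\eta_i|$.

Split the sum defining $k_i$ at the distances $x=2^r\delta$, $r\ge0$. Then (12) and (13) give

$$k_i\le Cs\log p+Cn\min\Big\{q^{-1/12},\ \frac{q^{-1/6}\log n}{\min(1,|\eta_i|)}\Big\}.$$

Here $s\log p\le n^{3/4}\le q^{5/8}$. In case (b), $nq^{-1/12}\le q^{2/3}n^{-3\epsilon/4}$. In case (c), $n^{1+\epsilon/2}q^{-1/6}\le q^{2/3}n^{-\epsilon/3}$.

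Since $q\le n^2$, the patients in question have $k_i\le q^{2/3-\epsilon/20}$ for large $n$. Theorem 1 applies. The number of exceptions in (c) is bounded by (12). ∎

### A.7 Proofs of Theorem 2, Corollary 2 and Proposition 2

*Proof of Theorem 2.* We may take $C$ to be an integer. Let $x_j\in\mathbb Z^q$ be the rows of $X_{\bullet\mathcal K}$, so that $G=\sum_jw_jx_jx_j^\top$. Put $\Lambda=(qn^{2C})^n$.

The matrices $x_jx_j^\top$ are linearly independent. By Hadamard's inequality, the Gram determinant of any subfamily is a positive integer at most $\Lambda^2$. This has two consequences.

- An integer matrix outside the span of a subfamily is at Frobenius distance at least $1/\Lambda$ from that span. Indeed, the squared distance is a ratio of two Gram determinants.
- An integer matrix in the span of the whole family has rational coefficients with a common denominator at most $\Lambda^2$, by Cramer's rule.

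We use Proposition 1.39 of Lenstra, Lenstra and Lovász (1982). Given $d$ rationals and a rational $\varepsilon_0\in(0,1)$, it finds in polynomial time an integer $1\le N\le N_0=2^{d(d+1)/4}\varepsilon_0^{-d}$ such that $N$ times each rational is within $\varepsilon_0$ of an integer.

Apply this to the $d=q^2$ supplied entries of $G$, with $\varepsilon_0=n^{-C}/(4q\Lambda)$. If they are accurate to $\varepsilon_0/N_0$, we obtain an integer matrix $G'$ with

$$\|G'-NG\|_F\le2q\varepsilon_0=n^{-C}/(2\Lambda).$$

The first consequence, applied to the whole family, gives $G'=\sum_jw_j'x_jx_j^\top$. Applied to $x_jx_j^\top$ and the other members of the family, it gives $|w_j'-Nw_j|\le n^{-C}/2$. In particular $w_j'/w_j\ge1/2$.

By the second consequence, $w_j'=a_j/a$ with integers $1\le a\le\Lambda^2$ and $1\le a_j\le2^h$, where

$$h=\lceil\log_2(2N_0n^C\Lambda^2)\rceil=\operatorname{poly}(n).$$

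The vectors $\phi_j=\sqrt{w_j}\,(G^+)^{1/2}x_j$ are orthonormal, and

$$(G^+)^{1/2}G'(G^+)^{1/2}=\sum_j(w_j'/w_j)\,\phi_j\phi_j^\top .$$

If patient $i$ is $(h,b)$-generic, then for all $j\ne i$,

$$\Big|\frac{w_i'}{w_i}-\frac{w_j'}{w_j}\Big|=\frac{|a_iw_j-a_jw_i|}{aw_iw_j}\ge\gamma:=2^{-b}\Lambda^{-2}n^{-2C}.$$

The determinant of $X_{\bullet\mathcal K}X_{\bullet\mathcal K}^\top$ is at least one, so the nonzero eigenvalues of $G$ are at least $2^{-\operatorname{poly}(n)}$. Thus $\operatorname{poly}(n,b)$ input bits determine the displayed matrix to within $\gamma2^{-\pi(n)}$, for any prescribed polynomial $\pi$.

Keep the computed eigenvalues that exceed $1/4$ and are at distance at least $\gamma/2$ from all the others. By the Weyl and Davis–Kahan inequalities, each retained eigenvector is within $O(2^{-\pi(n)})$ of some $\pm\phi_j$, and every generic patient occurs.

Finally, $G^{1/2}\phi_j=\sqrt{w_j}\,x_j$, and the intercept entry of $x_j$ is one. For large enough $\pi$, scaling and rounding return $x_j$ exactly. Formula (2) then gives the record to the required accuracy. ∎

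*Proof of Corollary 2.* Take $b=C_1(h+\log p)$ with $C_1$ a large constant. For fixed $\beta\in\mathcal B$, let $w_j(\beta)$ denote the corresponding weights, which are i.i.d.

Call patient $j$ *forward bad* for $\beta$ if $|X_{j\bullet}\beta|\le2C\log n$ and

$$|aw_j(\beta)-a'w_{j'}(\beta)|<2^{1-b}$$

for some $j'<j$ and some integers $1\le a,a'\le2^h$.

Given the earlier patients, this confines $w_j(\beta)$ to at most $n4^h$ intervals of length at most $2^{2-b}$. On the stated range, $w_j(\beta)\ge n^{-O(1)}$. By the square-root bound in (13) and the density bound, the conditional probability of being forward bad is at most

$$n^{O(1)}4^h2^{-b/2}\le2^{-b/3}.$$

Hence the probability that $7s$ or more patients are forward bad is at most $n^{7s}2^{-7bs/3}$. The same bound holds with the order of the patients reversed.

A net of $\mathcal B$ with $\ell_1$ mesh $2^{-b-h-1}n^{-C}$ has at most $2^{2bs}$ points. By a union bound, with high probability no net point has more than $14s$ patients who are bad in either order.

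The weight is a 1-Lipschitz function of the fitted value. So a patient who is not $(h,b)$-generic for $\hat\beta$ is bad, in one of the two orders, for the nearest net point. Theorem 2 completes the proof. ∎

*Proof of Proposition 2.* Let $\mathcal V\subset\mathbb R^n$ be spanned by the columns of $X_{\bullet\mathcal K}$ together with $\eta$ and $t$. It contains at most $r+2$ coordinate vectors.

Suppose $e_i\notin\mathcal V$. Then there is a unit vector $u\perp W^{1/2}\mathcal V$ with $u_i\ne0$. Put

$$X'=W^{-1/2}(I-2uu^\top)W^{1/2}X .$$

Then $X'_{\bullet\mathcal K}=X_{\bullet\mathcal K}$, $X'\hat\beta=\eta$ and $X'^\top WX'=X^\top WX$. Also $X'^\top Wv=X^\top Wv$ for all $v\in\mathcal V$.

The gradient at $\hat\beta$, which equals $n^{-1}X^\top W(\eta-t)$, is therefore unchanged. So $\hat\beta$ solves the LASSO problem for $(X',Y)$, and the message is the same.

Row $i$ changes by $-2w_i^{-1/2}u_i\,u^\top W^{1/2}X$. This is nonzero because $X$ has rank $n$. No other row of $X'$ equals $X_{i\bullet}$, because the fitted values are distinct. ∎
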